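# Noise Rectification and Worst-Case Stochastic Synchronization of Cell Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background**: Global bounds on the synchronization error of noisy nonlinear cells charge all of the noise to the slowest mode of the network. Linear theory spreads the noise over all modes. It predicts an error, given by the Kirchhoff index, that can be smaller by a factor of the order of the number $N$ of cells. We ask which prediction is right for nonlinear cells.

**Results**: We consider identical, globally Lipschitz cells that satisfy a one-sided Lipschitz (QUAD) condition, with linear diffusive coupling and independent additive noises. On every directed weighted network, the worst disturbance attenuation level over such cells, with no limit on the number of species, equals the value of a semidefinite program. In a class of cells with one private and one diffusing species, a single circuit with Hill kinetics attains this level for the total error, up to an absolute constant, on every connected undirected network. In contrast, if the network is vertex-transitive and transversally contracting, and the noise intensities are equal, then every such cell obeys a bound of Kirchhoff type. Neither symmetry assumption can be dropped. On a ring, removing the noise from three quarters of the cells can multiply the error by a factor of order $N$.

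**Conclusion**: Nonlinear cells can rectify differences in noise level into a coherent force. For this reason the slowest-mode bound is sharp in the worst case on undirected networks, up to a factor of two. Symmetry removes the effect.

## Background

Li, Chen and Aihara [1] measured the robustness of a population of genetic oscillators by its disturbance attenuation level $\gamma$, the ratio of accumulated synchronization error to injected noise energy. With a Lyapunov function of Wu–Chua type [2], they bounded $\gamma$ by matrix inequalities and proposed minimizing the bound as a design rule. Their bound holds whichever cells receive the noise and whichever species it enters. This paper asks whether any cell is really as sensitive as that bound allows.

Later work gives two different answers for the size of the error. Take an undirected network with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with all species diffusing and unit noise in each cell. For cells with one-sided Lipschitz constant $a<\lambda_2$, the global nonlinear theory [3–6] gives bounds of order $N/(\lambda_2-a)$. For linear consensus, and for oscillators linearized at weak noise, the error is instead proportional to
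$$H=\frac12\sum_{k\ge2}\frac1{\lambda_k},$$
which is the Kirchhoff index divided by $2N$ [7–10]. On a ring with $a=0$, the two answers have orders $N^3$ and $N^2$.

We show that the first answer is correct when the noise may be distributed unevenly, and we find the exact worst case for all directed networks and coupling matrices. We then show that the second answer is correct under symmetry, with no assumption of weak noise or weak nonlinearity. To our knowledge both results are new. The second improves the bounds of [1, 3–6] by a factor that grows with the network.

Several ingredients have precedents. Fluctuations are known to shift the mean output of a nonlinear reaction [11], and Kobayashi and Kori [12] found that noise combined with degree heterogeneity can desynchronize phase oscillators. Robust $H_2$ analysis commonly treats the output of an uncertain block as a worst-case disturbance [13]. Here that disturbance must be generated by one memoryless nonlinearity, which is the same in all cells and sees only its own cell. We combine semidefinite duality with Lipschitz extension, as is done in performance estimation for monotone operators [14]. Notation is collected in Appendix A.

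## Results

### Theoretical Results

We study the network of [1],
$$dx_i=\Big[F(x_i)+\sum_{j=1}^NG_{ij}Dx_j\Big]dt+v_i(t)\,dw_i,\qquad i=1,\dots,N,\tag{1}$$
with $N\ge2$. The matrix $G$ has nonnegative off-diagonal entries and zero row sums. The $w_i$ are independent scalar Wiener processes, and the intensities $v_i\in L_2[0,\infty)$ are deterministic. All cells start from the same deterministic state, unless we say otherwise.

Fix $D,T\in\mathbb R^{n\times n}$. A cell may consist of any number $m\ge1$ of interacting modules, each with $n$ species. Thus $x_i,v_i(t)\in\mathbb R^{n\times m}$, and $D$ and $T$ act on each column. We call $F$ *admissible* if it is globally Lipschitz and
$$\langle p-q,\;F(p)-F(q)-T(p-q)\rangle\le0\qquad\text{for all }p,q.\tag{2}$$
This is the hypothesis on $F$ in [1], in coordinates where the matrix $P$ of that paper is the identity. Errors and intensities are measured in these coordinates. For $n=1$, $D=1$ and $T=a$, the admissible cells are the Lipschitz vector fields, in every dimension, with one-sided Lipschitz constant at most $a$.

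Let $\mathcal U$ be the set of symmetric $N\times N$ matrices with zero row sums and nonpositive off-diagonal entries. Fix an irreducible $W\in\mathcal U$, which weights the pairwise errors.

*Definition 1*: The attenuation level $\gamma(F)\in[0,\infty]$ is the least $\gamma$ such that
$$\mathbf E\int_0^\infty\sum_{i<j}(-W_{ij})\,|x_i-x_j|^2\,dt\le\gamma\sum_i\|v_i\|_2^2$$
for all intensities and all common initial states.

The choice $W=\Pi=I-\mathbf 1\mathbf 1^T/N$ gives the total error $|\Pi x|^2=\sum_i|x_i-\bar x|^2$. Put
$$A=G\otimes D+I\otimes T,\qquad S=-\tfrac12(A+A^T),\qquad \kappa=\min\{\langle x,Sx\rangle:\ \Pi x=x,\ |x|=1\}.$$
We call the network transversally contracting if $\kappa>0$. Finally, with $\inf\emptyset=\infty$, define
$$\gamma^*=\inf\big\{\max_iU_{ii}:\ U\in\mathcal U,\ \ (U\otimes I)A+A^T(U\otimes I)+W\otimes I\le0\big\}.\tag{3}$$

*Proposition 1*: For all $G$, $D$, $T$ and $W$,
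$$\sup_F\gamma(F)=\gamma^*,$$
where the supremum is over admissible cells with any number of modules. If $\gamma^*<\infty$, every admissible network synchronizes exponentially without noise, from any initial state. If $G$ is symmetric and $W=\Pi$, then $\gamma^*=\infty$ for $\kappa\le0$, and
$$\frac1{4\kappa}\le\gamma^*\le\frac{N-1}{2N\kappa}\qquad\text{for }\kappa>0.\tag{4}$$

After a shift of $T$, the general criterion of [1] is (3) with $U$ restricted to multiples of $W$, and with the largest eigenvalue of $U$ in place of its largest diagonal entry. Once these two restrictions are lifted, no argument valid for all admissible cells can do better.

The proof is in Appendix B. It uses cells with many species, designed for the given network. We next show that one small genetic circuit is nearly as sensitive on all undirected networks.

Let a private regulator $z$ activate a diffusing signal $y$, which represses its own production:
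$$\dot z=-2z,\qquad \dot y=\frac{f(z)}{1+y},\qquad f(z)=\frac{z^2}{1+z^2}.\tag{5}$$
Additive noise lets $z$ take either sign. For $y<0$ we set $\dot y=f(z)-y$; the solutions used for the lower bound never enter this region. Call the resulting vector field $F_*$, and take $D=\mathrm{diag}(0,1)$ and $T=\mathrm{diag}(-1,0)$.

*Proposition 2*: The cell $F_*$ is admissible. There is an absolute constant $c>0$ such that, on every connected undirected weighted network, with $W=\Pi$,
$$\frac c\kappa\le\gamma(F_*)\le\gamma^*\le\frac1{2\kappa},\qquad \kappa=\min(1,\lambda_2).$$
Every affine cell of the same class has $\gamma(F)\le\frac12(1+\max_iL^+_{ii})$, where $L=-G$.

On a three-dimensional torus with unit weights, for example, affine cells have bounded attenuation level, while $\gamma(F_*)$ has order $N^{2/3}$. The reason is that a noisy cell produces $y$ at a positive mean rate. The contributions of neighboring noisy cells therefore add with the same sign. The proof is in Appendix C.

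This mechanism needs some cells to fluctuate differently from others. Call $G$ *vertex-transitive* if the permutations $g$ with $G_{g(i)g(j)}=G_{ij}$ act transitively on the cells. Directed networks are allowed. Let
$$a=\max\{0,\lambda_{\max}((T+T^T)/2)\},\qquad \bar v=\frac1N\sum_iv_i .$$

*Proposition 3*: Let $G$ be vertex-transitive with $\kappa>0$, and let $F$ be admissible with $m$ modules. Put $\nu=1$ if $n=1$ and $D\ge0$, and $\nu=m$ otherwise. Then, for every $b\in(a,a+\kappa)$,
$$\mathbf E\int_0^\infty|\Pi x|^2dt\le\frac1{2(a+\kappa-b)}\int_0^\infty\Big[\nu(a+\kappa)\operatorname{tr}\big((S+bI)^{-1}\big)\max_i|v_i|^2+\sum_i|v_i-\bar v|^2\Big]dt.\tag{6}$$

Suppose in addition that $G$ is symmetric, $n=1$, $D=1$, $T=a\in[0,\lambda_2)$, and $v_i=v$ for all $i$. Then
$$\mathbf E\int_0^\infty|\Pi x|^2dt\le\frac{6\lambda_2}{\lambda_2-a}\,H_a\|v\|_2^2,\qquad H_a=\frac12\sum_{k\ge2}\frac1{\lambda_k-a},\tag{7}$$
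and the linear cell $F(p)=ap$ has error exactly $H_a\|v\|_2^2$. If also $a=0$, then
$$\mathbf E\int_0^\infty|\Pi x|^2dt\le\frac{\big(1+\sqrt{1+2\lambda_2H}\big)^2}{2\lambda_2}\,\|v\|_2^2.\tag{8}$$

The proof is in Appendix D. In (6), the common noise level is spread over the spectrum, and only the differences $v_i-\bar v$ are charged in full to the slowest mode. The constants in (7) and (8) do not depend on the dimension of the cell, its Lipschitz constant, or the size of the noise.

For $a\le\lambda_2/2$, (7) improves the slowest-mode bound by a factor of order $N/(\lambda_2H)$. On tori of dimension $1$, $2$ and $d\ge3$, this factor has order $N$, $N/\log N$ and $N^{2/d}$. When $\lambda_2H\to\infty$, as on growing tori of dimension at least two, the constant in (8) is $(1+o(1))H$. In that case no nonlinear cell is asymptotically worse than the linear one.

### An Example

Place the circuit (5) on a ring with unit weights, where $N$ is a large multiple of four. Here $\lambda_2=4\sin^2(\pi/N)$ and $H=(N^2-1)/24$. Start from zero and let $\tau=1/(400^2\lambda_2)$. Call a cell *noisy* if $v_i=(2,0)^T$ on $[0,\tau]$ and $v_i=0$ afterwards, and *quiet* if $v_i\equiv0$.

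If all cells are noisy, (6) with $b=\lambda_2/2$ gives
$$\mathbf E\int_0^\infty|\Pi x|^2dt\le4\tau\,(N+2/\lambda_2+2H)\le CN^2\tau .$$
If the cells of an arc of length $N/4$ are noisy and the others are quiet, Appendix C gives
$$\mathbf E\int_0^\infty|\Pi x|^2dt\ge cN^3\tau .$$
Silencing three quarters of the noise sources thus multiplies the error by at least a constant times $N$. For affine cells, silencing a source never increases the error, because independent sources contribute additively.

The symmetry of the network is needed too. Give weight $1$ to the edges of one half of the ring and weight $2$ to the others. Let both species of the Lur'e-type circuit
$$\dot z=-z,\qquad\dot y=-\epsilon y+2\sqrt\epsilon\,f(z),\qquad\epsilon=N^{-2},\tag{9}$$
diffuse. This cell is admissible for $n=1$, $m=2$, $D=1$ and $T=0$. Appendix E shows that its error can exceed $cN^3\|v\|_2^2$ with the same intensity $v$ in every cell, although $H=O(N^2)$.

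### Synthesis

For undirected networks and $W=\Pi$, (4) gives the design rule
$$\text{maximize }\kappa .$$
If the maximum is positive, this rule minimizes the true worst-case attenuation level within a factor of two. Since $\kappa$ is concave in $G$, the problem is convex under linear constraints on the weights.

Minimizing the Kirchhoff index instead [10, 15] can lose an unbounded factor. Take two adjacent hubs with $N/2-1$ leaves each, and total edge weight $N$. On a tree, $2NH=\sum_en_e(N-n_e)/\omega_e$, where edge $e$ has weight $\omega_e$ and separates $n_e$ vertices from the rest. The minimizing weights are proportional to $\sqrt{n_e(N-n_e)}$, so the bridge receives weight $O(\sqrt N)$. The test vector equal to $\pm1$ on the two sides gives $\lambda_2=O(N^{-1/2})$. By Proposition 2, $\gamma(F_*)\ge c\sqrt N$.

Now give each leaf edge weight $1/2$ and the bridge weight $N/2+1$. If vertex $1$ is a hub, then $|\Pi y|^2\le\sum_i(y_i-y_1)^2\le4y^TLy$. Hence $\lambda_2\ge1/4$ and $\gamma(F_*)\le2$.

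## Conclusion and Outlook

We determined the worst disturbance attenuation level allowed by condition (2), and found a two-species circuit that comes within a constant of it on all undirected networks. We also proved that the much smaller linear prediction holds, up to the factors in Proposition 3, when both the network and the noise are symmetric.

The lower bounds concern constructed cells, and do not show that a particular model such as the repressilator is extremal. The circuits (5) and (9) do not oscillate by themselves, although any admissible oscillator can be adjoined as a separate module without weakening the bounds. The constant in Proposition 2 is small and has not been optimized. We do not know the exact worst case in a fixed dimension, or whether (7) holds with $1$ in place of $6\lambda_2/(\lambda_2-a)$.

## Method

The proofs use three standard results.

**(M1)** Kirszbraun's theorem [16]. A 1-Lipschitz map from a subset of a Euclidean space into that space extends to a 1-Lipschitz map on the whole space.

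**(M2)** The Gaussian Poincaré inequality, a consequence of the Clark–Ocone formula [17]. Let $dx=B(x)dt+\sum_j\sigma_j(u)dw_j$, where $B$ is smooth with bounded derivative, the $\sigma_j\in L_2$ are deterministic, and $x(t)$ is deterministic. Let $J(t',u)$ be the propagator of $\dot\theta=B'(x)\theta$. Then
$$\mathbf E|x(t')-\mathbf Ex(t')|^2\le\int_t^{t'}\sum_j\mathbf E|J(t',u)\sigma_j(u)|^2du .$$

**(M3)** Weak log-majorization [18, Chapter II]. If two finite nonincreasing positive sequences satisfy $\prod_{k\le r}p_k\le\prod_{k\le r}q_k$ for all $r$, then $\sum p_k^2\le\sum q_k^2$.

## Appendices

### A. Notations

The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean (Frobenius) norm and inner product. The operator norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $L_2[0,\infty)$ norm. We write $L^+$ for the pseudoinverse of $L=-G$, and $u_+=\max(u,0)$. An $N\times N$ matrix acts on the cell index of $x=(x_1,\dots,x_N)$, while $A$ and $S$ act on each of its $m$ columns. For $U\in\mathcal U$,
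$$\langle x,Uy\rangle=\sum_{i<j}(-U_{ij})\langle x_i-x_j,\,y_i-y_j\rangle .\tag{10}$$
We write $F_0(p)=F(p)-Tp$, so that the drift of (1) is $Ax+(F_0(x_i))_i$. The positive constants $c$ and $C$ may change from line to line, and are absolute except in Appendix B.

### B. Proof of Proposition 1

*Upper bound.* Let $U$ be feasible in (3) and put $V=\langle x,Ux\rangle$. By (2) and (10), $F_0$ makes a nonpositive contribution to the drift of $V$. Itô's formula gives
$$\frac d{dt}\mathbf EV\le-\mathbf E\langle x,Wx\rangle+\sum_iU_{ii}|v_i|^2 .$$
Since $V\ge0$ and $V(0)=0$, we obtain $\gamma(F)\le\max_iU_{ii}$.

If $Uq=0$, the constraint in (3) gives $q^TWq\le0$, so $q$ is a multiple of $\mathbf 1$. Thus $V$ and $\langle x,Wx\rangle$ are comparable, and without noise $V$ decays exponentially.

*Lower bound.* Fix $0<\gamma<\gamma^*$. We construct an admissible $F$ with $\gamma(F)>\gamma$.

*Step 1: a target configuration.* For $r\ge1$, $y_i\in\mathbb R^{n\times r}$ and $s_i\ge0$, form the vector with entries
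$$\langle y,Wy\rangle-\gamma\sum_is_i,\qquad s_i+s_j+2\langle y_i-y_j,(Ay)_i-(Ay)_j\rangle\quad(i<j).\tag{11}$$
These vectors form a convex cone, because two of them can be added by concatenating the columns of $y$ and adding the $s_i$.

Suppose that the cone misses the open positive orthant. By separation there are multipliers $u_0,u_{ij}\ge0$, not all zero, for which the weighted sum of the entries is always nonpositive. Define $U\in\mathcal U$ by $U_{ij}=-u_{ij}$. Then
$$u_0\langle y,Wy\rangle+2\langle y,UAy\rangle+\sum_i(U_{ii}-u_0\gamma)s_i\le0$$
for all $y$ and all $s\ge0$. Taking $y=0$ gives $U_{ii}\le u_0\gamma$. Hence $u_0>0$, since otherwise $U=0$ as well. Taking $s=0$ shows that $U/u_0$ is feasible. This gives $\gamma^*\le\gamma$, a contradiction.

We may therefore fix $y$ and $s$ for which all entries in (11) are positive. After a small increase, all $s_i$ are positive too.

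*Step 2: a path to the target.* Choose $t_0>0$ so small that $\int_0^{t_0}e^{tA}dt$ is invertible. Some constant force $h^0$ then steers $\dot\eta=A\eta+h^0$ from $\eta(0)=0$ to $\eta(t_0)=y$. Afterwards the force $h^1=-Ay$ holds $\eta$ at $y$. Fix $\tau>t_0$, and call $[0,t_0)$ phase $0$ and $[t_0,\tau]$ phase $1$.

A *label* $\alpha=(i,\pi)$ consists of a cell and a phase. Put $h_\alpha=h_i^\pi$, $Y_{(i,0)}=\eta_i([0,t_0])$, $Y_{(i,1)}=\{y_i\}$, $s_{(i,1)}=s_i$ and $s_{(i,0)}=s_0$. For $s_0$ large enough,
$$2\langle p-q,h_\alpha-h_\beta\rangle<s_\alpha+s_\beta\qquad(\alpha\ne\beta,\ p\in Y_\alpha,\ q\in Y_\beta).$$
For two labels of phase $1$ this is (11). For the other pairs it holds because the left side is bounded. By compactness, there is $\epsilon\in(0,1)$ such that, for the same $\alpha,\beta,p,q$,
$$\langle p-q,h_\alpha-h_\beta\rangle+\epsilon|h_\alpha-h_\beta|^2\le(1-\epsilon)\frac{s_\alpha+s_\beta}2.\tag{12}$$
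The numbers $t_0$, $s_0$ and $\epsilon$ do not depend on $\tau$.

*Step 3: the cell.* Let $K$ be a positive integer and $m=r+2NK^3$. Write a cell state as $(p,\zeta)$, where $p$ consists of the first $r$ columns. Assign to each label its own block of $K^3$ of the remaining columns, and let $Z_\alpha$ be the subspace supported on that block. Define
$$\Omega_\alpha=Y_\alpha\times\{\zeta\in Z_\alpha:|\zeta|^2=s_\alpha/2\},\qquad\Phi(p,\zeta)=(h_\alpha,-\zeta)\ \text{ on }\Omega_\alpha .$$
The sets $\Omega_\alpha$ are disjoint. For two points of their union, the differences $\Delta x$ and $\Delta\Phi$ satisfy
$$\langle\Delta x,\Delta\Phi\rangle+\epsilon|\Delta\Phi|^2=\langle\Delta p,\Delta h\rangle+\epsilon|\Delta h|^2-(1-\epsilon)|\Delta\zeta|^2\le0 .$$
Indeed, for equal labels $\Delta h=0$. For different labels $|\Delta\zeta|^2=(s_\alpha+s_\beta)/2$, and (12) applies.

The inequality $\langle\Delta x,\Delta\Phi\rangle+\epsilon|\Delta\Phi|^2\le0$ says exactly that $\mathrm{id}+2\epsilon\Phi$ is 1-Lipschitz. By (M1), $\Phi$ extends to the whole space with this inequality preserved. The extension is $1/\epsilon$-Lipschitz and has $\langle\Delta x,\Delta\Phi\rangle\le0$.

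Put $R(p,z)=(p,\sqrt Kz)$ and $F_0=R\circ\Phi\circ R$. Since $R$ is self-adjoint, $F=T+F_0$ is admissible.

*Step 4: the noise.* Divide each phase into $K^3$ equal slots. During slot $k$ of phase $\pi$, let $v_i$ be $\sqrt{s_{(i,\pi)}}$ times a fixed unit vector in column $k$ of the block $(i,\pi)$. Let $v_i=0$ after time $\tau$. Define
$$dz_i=-Kz_i\,dt+v_i\,dw_i,\qquad z_i(0)=0,\qquad\zeta_i=\sqrt Kz_i .$$
On $[0,\tau]$, the process $\xi=(\eta,z)$ solves (1) with the extra drift
$$\rho_i=R\big[(h_\alpha,-\zeta_i)-\Phi(\eta_i,\zeta_i)\big]-(0,(Az)_i),$$
where $\alpha$ is the current label of cell $i$. The bracket vanishes on $\Omega_\alpha$. If $d_i$ is the distance from $(\eta_i,\zeta_i)$ to $\Omega_\alpha$, then
$$|\rho_i|\le\sqrt K(1+1/\epsilon)\,d_i+|(Az)_i| .$$

From here on, $C$ may depend on everything except $K$. Let $u$ be the time elapsed in the current phase. Write $\zeta_i=\zeta'+\zeta''$, with $\zeta'\in Z_\alpha$ and $\zeta''$ left over from the previous phase. Then
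$$\mathbf E|\zeta''|^2\le Ce^{-2Ku},\qquad\mathbf E|\zeta'|^2=(1-e^{-2Ku})s_\alpha/2 .$$
The components of $\zeta'$ coming from different slots are independent centered Gaussians, each of variance at most $s_\alpha\tau/K^2$. The variance of $|\zeta'|^2$ is twice the sum of the squares of these variances, so it is at most $C/K^2$. Since
$$d_i\le|\zeta''|+\frac{\big|\,|\zeta'|^2-s_\alpha/2\,\big|}{\sqrt{s_\alpha/2}},$$
we get $\mathbf Ed_i\le C(e^{-Ku}+1/K)$. Also $\mathbf E|z|\le CK^{-1/2}$. Therefore $\int_0^\tau\mathbf E|\rho|\,dt\le CK^{-1/2}$.

*Step 5: the limit.* Let $x$ solve (1) from zero. The noise cancels in $x-\xi$, and (2) gives
$$\frac d{dt}|x-\xi|\le\|A\|\,|x-\xi|+|\rho|$$
almost everywhere. By Gronwall's inequality, $\mathbf E|x(t)-(\eta(t),0)|\le CK^{-1/2}$ on $[0,\tau]$.

The seminorm $\langle x,Wx\rangle^{1/2}$ is $\|W\|^{1/2}$-Lipschitz in every dimension. Applying Jensen's inequality and letting $K\to\infty$, we obtain
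$$\sup_F\gamma(F)\ge\frac{(\tau-t_0)\langle y,Wy\rangle}{Nt_0s_0+(\tau-t_0)\sum_is_i}.$$
By (11), the right side exceeds $\gamma$ for large $\tau$. This proves $\sup_F\gamma(F)=\gamma^*$.

*Proof of (4).* For symmetric $G$, the minimum defining $\kappa$ is attained at some $\phi\otimes q$, where $|q|=1$ and $\phi\perp\mathbf 1$ is a unit eigenvector of $G$. Testing the constraint in (3) on this vector gives $2\kappa\,\phi^TU\phi\ge1$. Since $0\le U\le2(\max_iU_{ii})I$, feasibility requires $\kappa>0$ and $\max_iU_{ii}\ge1/(4\kappa)$. Conversely, $\Pi$ commutes with $A$, so $U=\Pi/(2\kappa)$ is feasible when $\kappa>0$. ∎

### C. Proof of Proposition 2

*Admissibility.* The field $F_*$ is continuous and piecewise smooth with bounded derivative. For $y>0$, the quadratic form of the Jacobian of $F_*-T$ at a vector $(p,q)$ is
$$-p^2+\frac{f'(z)}{1+y}\,pq-\frac{f(z)}{(1+y)^2}\,q^2 .$$
For $y<0$ it is $-p^2+f'(z)pq-q^2$. Both forms are nonpositive, because $f'^2\le4f\le4$. Integration along segments gives (2). Also $\kappa=\min(1,\lambda_2)$, so the upper bounds follow from Proposition 1.

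*Affine cells.* Expand the state in orthonormal eigenvectors $\phi_k$ of $L$. For an affine cell the modes decouple, and mode $k\ge2$ contracts at rate at least $\min(1,\lambda_k)$. By the Itô isometry, the error is at most
$$\sum_i\|v_i\|_2^2\sum_{k\ge2}\frac{\phi_k(i)^2}{2\min(1,\lambda_k)}\le\frac12\sum_i(1+L^+_{ii})\|v_i\|_2^2 .$$

*Step 1: a set that leaks slowly.* We find a nonempty set $\Sigma$ of cells and a vector $h\in[0,1]^N$ with
$$h=1\text{ on }\Sigma,\qquad\sum_ih_i\le N/2,\qquad|h|^2+h^TLh/\lambda_2\le24|\Sigma| .\tag{13}$$
We use Maz'ya's dyadic truncation [19].

Take an eigenvector $\phi$ for $\lambda_2$ with at most $N/2$ positive entries, and put $g=\phi_+\neq0$. Comparing edge by edge gives $g^TLg\le g^TL\phi=\lambda_2|g|^2$. For $k\in\mathbb Z$ let
$$g_k=\min\{(g-2^k)_+,\,2^k\},\qquad\Sigma_k=\{i:g(i)\ge2^{k+1}\}.$$
The $g_k$ are nonnegative nondecreasing functions of $g$, and they sum to $g$. Hence
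$$\sum_k\big(|g_k|^2+g_k^TLg_k/\lambda_2\big)\le2|g|^2\le24\sum_k4^k|\Sigma_k| .$$
The last inequality holds because a cell with $2^j\le g(i)<2^{j+1}$ contributes $4^j/3\ge g(i)^2/12$ to the last sum. So (13) holds with $\Sigma=\Sigma_k$ and $h=2^{-k}g_k$, for some $k$ with $\Sigma_k\ne\emptyset$.

*Step 2: rectification.* Let $\tau=1/(400^2\lambda_2)$, and suppose first that $\tau\ge4$. Let $\Sigma$ and $h$ be any pair satisfying (13). Start from zero, with $v_i=(2,0)^T$ for $i\in\Sigma$ and $t\le\tau$, and $v_i=0$ otherwise.

Outside $\Sigma$ we have $z_i=0$. For $i\in\Sigma$ and $t\le\tau$, $z_i(t)$ is a centered Gaussian of variance $s=1-e^{-4t}$. By Cauchy–Schwarz,
$$\mathbf Ef(z_i)\ge\frac{(\mathbf Ez_i^2)^2}{\mathbf E[z_i^2(1+z_i^2)]}=\frac s{1+3s}\ge\frac15\qquad(1\le t\le\tau).$$

The equation for $y$ is cooperative, and $0\le f\le1$. Comparison with spatially constant sub- and supersolutions gives $1\le1+y_i\le\sqrt{1+2t}$. Moreover, $\frac12\frac d{dt}|y|^2\le-y^TLy+|\Sigma|$, so
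$$\int_0^ty^TLy\,du\le t|\Sigma| .$$

Put $\psi=\Pi h$. By (13), $\psi\ge1/2$ on $\Sigma$ and $|\psi|^2\le24|\Sigma|$. For $2\le t\le\tau$,
$$\begin{aligned}\mathbf E\,\psi^Ty(t)&=\mathbf E\int_0^t\sum_{i\in\Sigma}\psi_i\frac{f(z_i)}{1+y_i}\,du-\mathbf E\int_0^th^TLy\,du\\&\ge\frac{|\Sigma|(t-1)}{10\sqrt{1+2t}}-t|\Sigma|\sqrt{24\lambda_2}\\&\ge|\Sigma|\sqrt t\,\Big(\frac1{40}-5\sqrt{\lambda_2t}\Big)\ \ge\ \frac{|\Sigma|\sqrt t}{80}.\end{aligned}$$
The second integral was bounded by Cauchy–Schwarz for the form $L$ and in time. It follows that $\mathbf E|\Pi y(t)|^2\ge|\Sigma|t/(24\cdot80^2)$. Integrating over $[\tau/2,\tau]$ gives
$$\mathbf E\int_0^\infty|\Pi x|^2dt\ge c|\Sigma|\tau^2.\tag{14}$$
The noise energy is $4|\Sigma|\tau$ and $\kappa=\lambda_2$. Hence $\gamma(F_*)\ge c/\kappa$.

If $\tau<4$, then $1/\kappa$ is bounded by an absolute constant. Noise in the $z$-equation of one cell gives $\gamma(F_*)\ge(1-1/N)/4\ge1/8$, which suffices. ∎

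*The ring example.* Let $\Sigma$ be an arc of $N/4$ cells and $h_i=(1-4\operatorname{dist}(i,\Sigma)/N)_+$. Then $|h|^2\le\sum_ih_i\le N/2$ and $h^TLh=8/N$. Since $\lambda_2\ge16/N^2$, (13) holds. As $\tau$ has order $N^2$, (14) gives the bound $cN^3\tau$.

### D. Proof of Proposition 3

Mollifying $F_0$ preserves admissibility, and the mollified fields converge uniformly. By Gronwall's inequality and Fatou's lemma, we may assume that $F$ is smooth with bounded derivative.

By transitivity, the column sums of $G$ are equal, and hence zero. So $\Pi$ commutes with $A$ and $S$. With $\lambda=a+\kappa$, this gives
$$-\langle\delta,S\delta\rangle\le a|(I-\Pi)\delta|^2-\kappa|\Pi\delta|^2=a|\delta|^2-\lambda|\Pi\delta|^2.\tag{15}$$
Write $\Delta=\sum_i|v_i-\bar v|^2$ and $\sigma^2=\max_i|v_i|^2$. In Steps 1 and 2, the network starts at time $t\ge0$ from an arbitrary deterministic state $\chi$.

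*Step 1: the mean.* Let $x'$ start at time $t$ from the synchronous state $(I-\Pi)\chi$. Drive it by the same Wiener processes, with intensity $\bar v$ in every cell. Its law is invariant under the automorphisms of $G$, so $\Pi\mathbf Ex'=0$.

For $\delta=x-x'$, Itô's formula, (2) and (15) give
$$\frac d{ds}\mathbf E|\delta|^2\le2a\,\mathbf E|\delta|^2-2\lambda\,\mathbf E|\Pi\delta|^2+\Delta .$$
Multiply by $e^{-2bs}$ and integrate, using $b>a$ and $\delta(t)=\Pi\chi$. Since $|\Pi\mathbf Ex|^2=|\Pi\mathbf E\delta|^2\le\mathbf E|\Pi\delta|^2$, we obtain
$$\int_0^\infty e^{-2bs}|\Pi\mathbf Ex(t+s)|^2ds\le\frac1{2\lambda}\Big[|\Pi\chi|^2+\int_0^\infty e^{-2bs}\Delta(t+s)\,ds\Big].\tag{16}$$

*Step 2: the variance.* Let $J=J(u+s,u)$ be the propagator of the linearization of (1). Let $\hat v_j$ equal $v_j(u)$ in cell $j$ and zero elsewhere. We claim that, along every path,
$$\sum_j|J\hat v_j|^2\le\nu\,\sigma^2(u)\operatorname{tr}e^{-2sS}.\tag{17}$$

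By (2), the symmetric part of the Jacobian of the drift is at most $-S\otimes I_m$. Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $S\otimes I_m$. We use the volume argument from the theory of attractors [20]. The logarithmic growth rate of an $r$-dimensional volume is the trace of the Jacobian compressed to an $r$-dimensional subspace. It is therefore at most $-(\mu_1+\dots+\mu_r)$.

So the product of the $r$ largest singular values of $J$ is at most $\prod_{k\le r}e^{-s\mu_k}$. By (M3), $|J|^2\le m\operatorname{tr}e^{-2sS}$. The $\hat v_j$ are orthogonal, so (17) holds with $\nu=m$.

If $n=1$ and $D\ge0$, the off-diagonal entries of $A$ are nonnegative. By (2), every solution $\theta$ of the linearized equation satisfies $\frac d{ds}|\theta_i|\le\sum_jA_{ij}|\theta_j|$ almost everywhere. Comparison gives $|(J\hat v_j)_i|\le(e^{sA})_{ij}|v_j(u)|$. The volume argument, applied to $A$ itself, gives $|e^{sA}|^2\le\operatorname{tr}e^{-2sS}$. This proves (17) with $\nu=1$.

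Since $S+bI>0$, (M2), (17) and Tonelli's theorem yield
$$\int_0^\infty e^{-2bs}\,\mathbf E|x(t+s)-\mathbf Ex(t+s)|^2ds\le\frac\nu2\operatorname{tr}\big((S+bI)^{-1}\big)\int_0^\infty e^{-2bs}\sigma^2(t+s)\,ds.\tag{18}$$

*Step 3: integration over starting times.* Return to the solution with a common initial state at time zero. Put
$$\mathcal E(t)=\mathbf E|\Pi x(t)|^2,\qquad Q=\nu\lambda\operatorname{tr}\big((S+bI)^{-1}\big)\sigma^2+\Delta ,$$
and extend both by zero to negative times. The matrix $\Pi/(2\kappa)$ is feasible in (3) for $W=\Pi$, so $\int\mathcal E<\infty$.

Condition on $x(t)$, and split the second moment into the squared conditional mean and the conditional variance. By the Markov property, (16) and (18),
$$\int_0^\infty e^{-2bs}\mathcal E(t+s)\,ds\le\frac1{2\lambda}\Big[\mathcal E(t)+\int_0^\infty e^{-2bs}Q(t+s)\,ds\Big].$$
This also holds for $t<0$, where it is the case $t=0$ multiplied by $e^{2bt}$. Integrating over $t\in\mathbb R$ gives
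$$\frac1{2b}\int\mathcal E\le\frac1{2\lambda}\int\mathcal E+\frac1{4b\lambda}\int Q .$$
Since $b<\lambda$, this rearranges to (6).

*Step 4: the special cases.* Here $S=L-aI$, $\lambda=\lambda_2$ and $\kappa=\lambda_2-a$. With $b=a+\kappa/2$, the coefficient of $\|v\|_2^2$ in (6) is at most $(\lambda_2/\kappa)(2/\kappa+2H)$. Since $2/\kappa\le4H_a$ and $H\le H_a$, (7) follows. For the linear cell, the Itô isometry gives the error $\|v\|_2^2\int_0^\infty|\Pi e^{-sS}|^2ds=H_a\|v\|_2^2$.

For $a=0$, put $b=\beta\lambda_2$ with $0<\beta<1$. The coefficient in (6) is then at most
$$\frac1{2\lambda_2}\Big(\frac1\beta+\frac{1+2\lambda_2H}{1-\beta}\Big).$$
Minimizing over $\beta$ gives (8). ∎

### E. The ring with two weights

The cell (9) is admissible because $|f'|\le1$. Give the edge $\{i,i+1\}$ weight $1$ for $0\le i<N/2$ and weight $2$ otherwise. The Laplacian dominates that of the unit ring, so $H=O(N^2)$.

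First let $v_i=(1,0)$ for all cells and all times. As $t\to\infty$, the covariance of $z$ tends to
$$\frac12(L+I)^{-1}=\frac12\sum_{k\ge0}\frac{(4I-L)^k}{5^{k+1}} .$$
Since $\|4I-L\|\le4$, the series converges uniformly in $N$. The $i$th diagonal entry of its $k$th term depends only on the edges within distance $k$ of $i$. So, as the distance from the two junctions grows, the limiting variance of $z_i$ approaches its value on the infinite line with constant weight $\omega\in\{1,2\}$. That value is $1/(2\sqrt{1+4\omega})$.

Let $g_i=\lim_{t\to\infty}\mathbf Ef(z_i)\in[0,1]$. This is a continuous, strictly increasing function of the variance. Hence the mean-zero vector $\phi_i=\sin(2\pi i/N)$ satisfies $\phi^Tg\ge cN$ for large $N$. Also $\phi^T(L+\epsilon I)\phi\le C/N$. By Cauchy–Schwarz,
$$cN^2\le\phi^T(L+\epsilon I)\phi\cdot g^T\Pi(L+\epsilon I)^{-1}g\le CN^{-1/2}\,|\Pi(L+\epsilon I)^{-1}g| .$$
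Since $\mathbf Ey(t)\to2\sqrt\epsilon\,(L+\epsilon I)^{-1}g$ and $\epsilon=N^{-2}$, we conclude that $\liminf_{t\to\infty}\mathbf E|\Pi x(t)|^2\ge cN^3$. Switching the noise off at a sufficiently late time gives a common intensity $v\in L_2$ with error at least $cN^3\|v\|_2^2$. ∎
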